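# An Asynchronous Proximal Method for Non-smooth, Non-convex Sums

Claude

*Autonomous unpublished manuscript*

Fischer's asynchronous proximal bundle method minimizes a sum of convex Lipschitz functions, each given by its own oracle. It tolerates arbitrary finite response times and needs neither Lipschitz constants nor common evaluation points after the start. We remove convexity from this result. We give a randomized method with the same properties for Lipschitz summands whose oracles return the gradient almost everywhere. With suitably diminishing parameters, almost surely every cluster point of its centers is Clarke stationary for the sum. For convex summands the centers converge to a minimizer, if there is one, for every outcome of the random choices. We also determine the optimal running time when summand $i$ is $L_i$-Lipschitz, its oracle needs time at most $\tau_i$, and the initial gap is at most $\Delta$. For small $\varepsilon$ and tuned constant parameters, the method reaches $(\delta,\varepsilon)$-stationarity in expectation in time $O\big(\Delta(\sum_iL_i\sqrt{\tau_i})^2/(\delta\varepsilon^3)\big)$. A matching lower bound holds in high dimension for randomized methods whose queries are bounded in number and norm.

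## 1 Introduction

This paper is about the problem

$$\min_{x\in\mathbb R^n}\ f(x):=\sum_{i=1}^m f_i(x),\tag{P}$$

where $f_i$ has an unknown Lipschitz constant $L_i$. Every $f_i$ has its own first-order oracle. The oracles run in parallel and answer at unpredictable times.

For convex $f_i$, Fischer [9, Theorems 7, 10 and 12] proved that the centers of an asynchronous proximal bundle method converge to a minimizer whenever one exists. His method moves its center once all functions have been evaluated close enough to the new point. These theorems give no bound on the running time.

Without convexity, cutting planes are no longer minorants, and closeness of the evaluation points is no longer enough. Take $f_1(x)=\max\{x,0\}$ and $f_2(x)=\min\{x,0\}$. Then $f_1'(-s)+f_2'(s)=0$ for every $s>0$, although $f(x)=x$ has no stationary point. Gradients from different points can thus indicate stationarity falsely, however close the points are.

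Let $\partial f$ be the Clarke subdifferential [5]. Following Goldstein [10], put

$$\partial_\delta f(x):=\operatorname{conv}\bigcup_{\|y-x\|\le\delta}\partial f(y),$$

and call $x$ *$(\delta,\varepsilon)$-stationary* if $\operatorname{dist}(0,\partial_\delta f(x))\le\varepsilon$. Under the oracle assumptions of Section 2 we prove the following.

1. **Convergence without convexity.** For diminishing parameters and arbitrary finite response times, almost surely every cluster point $\bar x$ of the centers satisfies $0\in\partial f(\bar x)$ (Theorem 7). By the example, this is stronger than $0\in\sum_i\partial f_i(\bar x)$.

2. **The convex case.** With the same parameters and convex $f_i$, the centers always converge to a minimizer if one exists (Theorem 8).

3. **Optimal running time.** Suppose oracle $i$ answers within time $\tau_i$ and the initial gap is at most $\Delta$. Put
$$\alpha:=\sum_{i=1}^mL_i\sqrt{\tau_i}.$$
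For small $\varepsilon$ and tuned constant parameters, time $O(\Delta\alpha^2/(\delta\varepsilon^3))$ suffices for $(\delta,\varepsilon)$-stationarity in expectation (Theorem 9). In high dimension this is optimal up to an absolute constant among methods whose queries are bounded in number and norm (Theorem 11).

The known synchronous bound has $(\max_i\tau_i)(\sum_iL_i)^2$ in place of $\alpha^2$. It is never smaller and can be much larger. If all $L_i=1$, $\tau_1=m^2$ and all other $\tau_i=1$, it equals $m^4$, whereas $\alpha^2<4m^2$.

These results concern a new algorithm. We keep the supervisor, the oracle processes and a proximal master problem as in [9]. The cutting plane model of each $f_i$ is replaced by one gradient and one aggregated direction.

### 1.1 Literature overview

Incremental bundle methods [8] skip some oracle calls. Iutzeler, Malick and de Oliveira [12] developed asynchronous level bundle methods that use either Lipschitz constants or occasional coordination. Fischer [9], the closest predecessor of this paper, avoids both. Cederberg et al. [4] obtain rates for an asynchronous bundle method with smooth summands. All these works assume convexity. From [9] we take the ideas of learning the Lipschitz constants and of holding the center when information is too old.

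Non-convex bundle methods such as [11] and gradient sampling methods [2, 14] evaluate the whole objective at each point. Zhang et al. [22] and Davis et al. [7] find $(\delta,\varepsilon)$-stationary points of an $L$-Lipschitz function with $\tilde O(\Delta L^2/(\delta\varepsilon^3))$ such evaluations. Dimension-free bounds require randomization [13]. Cutkosky, Mehta and Orabona [6] reach this order with stochastic gradients. They write the change of $f$ as an integral along the path of the iterates and choose the directions by online learning. Our descent step rests on their idea.

For convex problems, gradient sliding [16] calls different oracles at different frequencies; see [19, 21] for recent extensions. Our proximal terms centered at block averages are in this spirit. Optimal running times with heterogeneous workers are known for smooth non-convex stochastic problems [17, 20]. We know of no earlier bound for non-smooth, non-convex sums that charges each Lipschitz constant only with its own response time.

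Our lower bound uses the chain functions and random rotations of [3, 18]. Hiding a descent direction by a small non-smooth modification is related to the constructions in [15]. For one function with a stochastic oracle, a lower bound of order $\delta^{-1}\varepsilon^{-3}$ is given in [6]. Ours holds for exact oracles. Its purpose is the joint dependence on all $L_i$ and $\tau_i$, and we claim no priority for $m=1$.

### 1.2 Outline of this paper

Section 2 describes the processes and the algorithm. Section 3 studies the master problem and Section 4 the decrease between two centers. Section 5 proves convergence, Section 6 bounds the running time from above and below, and Section 7 lists open questions.

## 2 Asynchronous framework and notation

There is one supervisor process and one oracle process for each function. An oracle process works on one point at a time.

**Assumption 1.** *Each $f_i$ is $L_i$-Lipschitz. Its oracle returns some $g_i(x)\in\partial f_i(x)$, and $g_i(x)=\nabla f_i(x)$ for almost all $x$.*

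For convex $f_i$ every subgradient oracle qualifies.

**Assumption 2.** *Every evaluation takes a positive, finite time. Each random draw of the supervisor is independent of everything that happened before it.*

Response times may thus depend on the evaluation point and on the whole past, but not on future draws.

### 2.1 Notation

Let $\mathbb B$ be the closed unit ball and $L:=\sum_iL_i$. Let $\tau_i\in(0,\infty]$ be a deterministic upper bound on the response times of oracle $i$, and $\tau_{\max}:=\max_i\tau_i$. The value $\infty$ is allowed until Section 6.

For $\sigma>0$ and $v$ uniform in $\mathbb B$, put $f_i^\sigma(x):=\mathbb Ef_i(x+\sigma v)$ and $f^\sigma:=\sum_if_i^\sigma$. We use the standard facts that $f_i^\sigma$ is continuously differentiable and that

$$\nabla f_i^\sigma(x)=\mathbb E\,g_i(x+\sigma v),\qquad \nabla f^\sigma(x)\in\partial_\sigma f(x),\qquad |f^\sigma-f^{\sigma'}|\le L|\sigma-\sigma'|,\tag{1}$$

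where $f^0:=f$. The sets $\partial_\delta f(x)$ are compact and convex.

### 2.2 Phases and cycles

At the start all functions are evaluated at $\hat x^0$. Let $\tau_i^0$ be the time this takes for $f_i$. The algorithm then works in *phases* $k=0,1,\dots$, with the following parameters:

- a radius $r_k>0$ and a perturbation $\sigma_k\in(0,r_k]$,
- a proximal weight $u_k>0$,
- a nominal duration $T_k>0$ and a staleness bound $\theta_k\in(0,1]$.

In phase $k$ a local clock $t$ runs from $0$ to $1$ at speed $1/T_k$. The supervisor maintains a piecewise constant direction $d(t)\in\mathbb B$, which defines

$$x(t):=\hat x^k+r_k\int_0^td(s)\,ds,\qquad \hat x^{k+1}:=x(1).$$

Each oracle divides the phase into its own *cycles* $j=0,1,\dots$. Cycle $j$ of oracle $i$ starts at local time $s_{i,j}$ and has a *planned part* $P_{i,j}=[s_{i,j},s_{i,j}+p_{i,j})$. It ends as soon as the planned part is over and the process is idle. Its actual length becomes the next planned length. A point sampled from cycle $j$ is evaluated in cycle $j+1$, and the result is used in cycle $j+2$.

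**Algorithm 1: Supervisor process, phase $k$**

1. For each $i$ set $s_{i,0}=0$, $p_{i,0}=\min\{\theta_k,\tau_i^0/T_k\}$ and $c_{i,0}=0$. Let $g_{i,-2}=g_{i,-1}$ be the gradient in use at the end of the previous phase, or $g_i(\hat x^0)$ if $k=0$. An evaluation that is still running is finished in cycle $0$ and discarded.

2. When cycle $j$ of oracle $i$ ends at a local time $t<1$:
   - Set $s_{i,j+1}=t$ and $p_{i,j+1}=t-s_{i,j}$.
   - Set $c_{i,j+1}=p_{i,j}^{-1}\int_{P_{i,j}}d(s)\,ds$.
   - Draw $\xi_{i,j}\in P_{i,j}$ and $v_{i,j}\in\mathbb B$ uniformly and independently.
   - Send $x(\xi_{i,j})+\sigma_kv_{i,j}$ to oracle $i$. Its answer is called $g_{i,j}$.

3. During cycle $j$ of oracle $i$, the gradient in use is $\tilde g_i(t):=g_{i,j-2}$. At all times $d(t)$ solves the master problem (2) below.

4. Stop the clock while $t<1$ and some process is still busy although its cycle has reached length $\theta_k$.

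Step 4 corresponds to the closeness condition in Fischer's descent test. It is the only way in which one oracle can delay another, and it never applies if $\theta_k=1$ or $\theta_kT_k\ge\tau_{\max}$. Almost surely no two functions are evaluated at the same point after the start.

Let $J_i$ be the index of the last cycle of oracle $i$ in the phase, and put

$$H_i^k:=\min\{\theta_k,\tau_i/T_k\}\le1.$$

We drop the index $k$ when the phase is fixed.

**Observation 3.** *We have $0<p_{i,0}\le\dots\le p_{i,J_i}\le H_i$. The part of $[0,1)$ outside $\bigcup_{j<J_i}P_{i,j}$ has measure at most $2H_i$. Every phase ends in finite time.*

*Proof.* A cycle is at least as long as its planned part. Within the phase, the process is busy for local time at most $H_i$ in each cycle. By induction no cycle occupies more than $H_i$ of $[0,1)$. The uncovered part has measure $\sum_{j<J_i}(p_{i,j+1}-p_{i,j})+(1-s_{i,J_i})\le2H_i$. Finally, there are finitely many cycles, and each stops the clock for a finite time. □

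## 3 The master problem

In cycle $j$ of oracle $i$ we estimate $L_i$ by

$$\hat L_{i,j}:=\max\{\|g_{i,l}\|:-2\le l\le j-2\}\le L_i.$$

Throughout this cycle put $c_i(t):=c_{i,j}$. Put $w_i(t):=\hat L_{i,j}/\sqrt{p_{i,j}}$ in its planned part and $w_i(t):=0$ in the remainder. With $\tilde g:=\sum_i\tilde g_i$, the master problem is

$$d(t):=\arg\min_{d\in\mathbb B}\ \langle\tilde g(t),d\rangle+\frac u2\|d\|^2+\sum_{i=1}^m\frac{w_i(t)}2\|d-c_i(t)\|^2.\tag{2}$$

The $i$-th term of the last sum damps changes of the direction on the time scale of oracle $i$. The solution is the projection onto $\mathbb B$ of

$$\frac{-\tilde g(t)+\sum_iw_i(t)c_i(t)}{u+\sum_iw_i(t)},\tag{3}$$

so no separate master process is needed.

**Observation 4.** *For all $t$, we have $d(t)\in\operatorname{conv}\big(\{0\}\cup\{-\tilde g(s)/u:0\le s\le t\}\big)$.*

*Proof.* The point (3) is a convex combination of $-\tilde g(t)/u$ and the $c_i(t)$. The projection multiplies it by a factor in $(0,1]$. Each $c_i(t)$ is zero or a mean of earlier directions. Use induction over the finitely many changes of (2). □

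Define $V_{i,j}:=\int_{P_{i,j}}\|d(t)-c_{i,j}\|^2dt$ for $j<J_i$, and

$$W_i:=\sum_{j<J_i}\frac{\hat L_{i,j}V_{i,j}}{2\sqrt{p_{i,j}}}\ge0.$$

The next lemma compares $d(\cdot)$ with any fixed direction. Its negative terms $-W_i$ will later pay for the delays.

**Lemma 5.** *For every outcome and all $e\in\mathbb B$,*

$$\int_0^1\langle\tilde g,d-e\rangle\,dt\le\frac u4+\sum_{i=1}^m\big(2L_i\sqrt{H_i}-W_i\big).$$

*Proof.* The optimality condition of (2) and $\langle d,e-d\rangle\le\frac14$ give

$$\langle\tilde g,d-e\rangle\le\frac u4+\sum_i\frac{w_i}2\big(\|e-c_i\|^2-\|e-d\|^2-\|d-c_i\|^2\big).$$

Fix $i$ and drop it from the cycle data. Put $D_j:=\|e-c_j\|^2\le4$ and $\mu_j:=\hat L_j\sqrt{p_j}$. The $\mu_j$ are non-decreasing. Jensen's inequality gives $\int_{P_j}\|e-d\|^2dt\ge p_jD_{j+1}$ for $j<J$. Hence the integral of the $i$-th summand is at most

$$\sum_{j<J}\frac{\mu_j}2(D_j-D_{j+1})+\frac{\mu_J}2D_J-W_i=\frac{\mu_0}2D_0+\sum_{j=1}^J\frac{\mu_j-\mu_{j-1}}2D_j-W_i\le2\mu_J-W_i.$$

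It remains to note that $\mu_J\le L_i\sqrt{H_i}$. □

## 4 The descent step

The oracles sample different points, but they all sample the same path. Together they therefore estimate

$$G^k:=\int_0^1\nabla f^{\sigma_k}(x(t))\,dt\ \in\ \partial_{2r_k}f(\hat x^k).\tag{4}$$

The inclusion follows from (1) and $\sigma_k\le r_k$. It concerns the sum itself, which avoids the false stationarity described in the introduction. Put

$$R_k:=\frac{f^{\sigma_k}(\hat x^{k+1})-f^{\sigma_k}(\hat x^k)}{r_k}+\|G^k\|,\qquad \varepsilon_k:=\frac{u_k}4+28\sum_{i=1}^mL_i\sqrt{H_i^k}.$$

Then $|R_k|\le2L$. Let $\mathbb E_k$ denote expectation given the history at the start of phase $k$.

**Lemma 6.** *Under Assumptions 1 and 2, $\mathbb E_kR_k\le\varepsilon_k$.*

*Proof.* Let $\gamma_i(t):=\nabla f_i^\sigma(x(t))$. Let $e:=-G^k/\|G^k\|$, or $e:=0$ if $G^k=0$. The chain rule gives

$$R_k=\sum_i\int_0^1\langle\gamma_i,d-e\rangle\,dt.\tag{5}$$

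Fix $i$, drop it from the cycle data, and write $d_j:=d(\xi_j)$. All sums over $j$ start at $0$.

*Sampling errors.* Define

$$\begin{aligned}
Z_1&:=\sum_{j<J}\Big(\int_{P_j}\langle\gamma_i,d\rangle\,dt-p_j\langle g_j,d_j\rangle\Big),\\
Z_2&:=\sum_{j<J}\Big(\int_{P_j}\gamma_i\,dt-p_jg_j\Big),\\
Z_3&:=\sum_{j<J}\hat L_j\Big(p_j\|d_j-c_{j+1}\|-\int_{P_j}\|d-c_{j+1}\|\,dt\Big).
\end{aligned}$$

The vector $g_{J-1}$ is included even if it arrives after the phase. The pair $(\xi_j,v_j)$ is drawn exactly if $j<J$. Just before that draw, $P_j$, $\hat L_j$, $c_{j+1}$ and the restrictions of $x(\cdot)$ and $d(\cdot)$ to $P_j$ are determined. By (1) and Assumption 2, all three sums consist of martingale differences. The sums of the norms of their terms are bounded, because $\sum_{j<J}p_j\le1$. Thus

$$\mathbb E_kZ_1=\mathbb E_kZ_3=0,\qquad \mathbb E_k\|Z_2\|^2\le L_i^2\,\mathbb E_k\sum_{j<J}p_j^2\le L_i^2H_i.\tag{6}$$

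Since $|\langle\gamma_i,d-e\rangle|\le2L_i$, Observation 3 yields

$$\int_0^1\langle\gamma_i,d-e\rangle\,dt\le\sum_{j<J}p_j\langle g_j,d_j-e\rangle+Z_1+\|Z_2\|+4L_iH_i.\tag{7}$$

*The shift by two cycles.* For $j\le J-3$ we have

$$\int_{P_{j+2}}\langle\tilde g_i,d-e\rangle\,dt=p_{j+2}\langle g_j,c_{j+3}-e\rangle\ge p_j\langle g_j,c_{j+3}-e\rangle-2L_i(p_{j+2}-p_j).$$

Outside these intervals the integrand is at least $-2L_i$. Observation 3 gives $1-\sum_{j\le J-3}p_j\le4H_i$, so

$$\int_0^1\langle\tilde g_i,d-e\rangle\,dt\ge\sum_{j\le J-3}p_j\langle g_j,c_{j+3}-e\rangle-8L_iH_i.$$

The terms with $j\ge J-2$ in (7) add up to at most $4L_iH_i$. Therefore

$$\sum_{j<J}p_j\langle g_j,d_j-e\rangle\le\int_0^1\langle\tilde g_i,d-e\rangle\,dt+12L_iH_i+Y,\tag{8}$$

where $Y:=\sum_{j\le J-3}p_j\|g_j\|\,\|d_j-c_{j+3}\|$.

*The change of direction.* We have $\|g_j\|\le\hat L_j+(\hat L_{j+2}-\hat L_j)$. The differences sum to at most $2L_i$, so they contribute at most $4L_iH_i$ to $Y$. For the rest we use

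$$\|d_j-c_{j+3}\|\le\|d_j-c_{j+1}\|+\|c_{j+2}-c_{j+1}\|+\|c_{j+3}-c_{j+2}\|.$$

Since $p_j\hat L_j$ is non-decreasing, shifting indices gives

$$Y\le4L_iH_i+Z_3+\sum_{j<J}\hat L_j\Big(\int_{P_j}\|d-c_{j+1}\|\,dt+2p_j\|c_{j+1}-c_j\|\Big).$$

Because $c_{j+1}$ is the mean of $d$ on $P_j$,

$$V_j=\int_{P_j}\|d-c_{j+1}\|^2dt+p_j\|c_{j+1}-c_j\|^2.$$

By the Cauchy–Schwarz inequality, the bracket in the bound for $Y$ is at most

$$3\sqrt{p_jV_j}\le\frac{V_j}{2\sqrt{p_j}}+\frac92p_j^{3/2}.$$

Consequently

$$Y\le4L_iH_i+Z_3+W_i+\tfrac92L_i\sqrt{H_i}.\tag{9}$$

Insert (7)–(9) into (5) and apply Lemma 5, which holds for all $e$ simultaneously. The terms $W_i$ cancel. By (6),

$$\mathbb E_kR_k\le\frac u4+\sum_i\Big(20L_iH_i+\big(2+\tfrac92+1\big)L_i\sqrt{H_i}\Big)\le\varepsilon_k.\qquad\square$$

## 5 Convergence analysis

In this section the parameters are deterministic sequences such that $r_k$ and $\sigma_k$ are non-increasing, $u_k\le1$, $\theta_k\le\frac13$, and

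$$\sum_kr_k=\infty,\qquad\sum_kr_k\big(u_k+\sqrt{\theta_k}\big)<\infty,\qquad\sum_{k\ge1}\frac{r_{k-1}r_k}{u_k}<\infty.\tag{10}$$

We call such parameters *admissible*. The $T_k$ are arbitrary, and no problem data enter. An example is $r_k=\sigma_k=\theta_k=u_k^2=1/(k+3)$. Admissibility implies $\sum_kr_k^2<\infty$ and $\sum_kr_k\varepsilon_k<\infty$, even if all $\tau_i=\infty$.

### 5.1 Non-convex functions

**Theorem 7.** *Let Assumptions 1 and 2 hold and let the parameters be admissible. Then almost surely $f(\hat x^k)$ converges in $[-\infty,\infty)$ and every cluster point $\bar x$ of $(\hat x^k)$ satisfies $0\in\partial f(\bar x)$.*

*Proof.* Put $\varphi_k:=f^{\sigma_k}(\hat x^k)+L\sigma_k$, so that $\varphi_k-f(\hat x^k)\to0$. By (1) and Lemma 6,

$$\varphi_{k+1}-\varphi_k+r_k\|G^k\|\le r_kR_k\le r_k\varepsilon_k+r_k(R_k-\mathbb E_kR_k).$$

The martingale $\sum_kr_k(R_k-\mathbb E_kR_k)$ has bounded second moments, so it converges almost surely. Fix such an outcome. Then $\varphi_K+\sum_{k<K}r_k\|G^k\|$ is the sum of a non-increasing and a convergent sequence. Hence $f(\hat x^k)$ converges in $[-\infty,\infty)$. If $\sum_kr_k\|G^k\|=\infty$, the limit is $-\infty$ and there are no cluster points.

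Now let the series be finite. We use an argument familiar from gradient sampling [14]. Suppose $\bar x$ is a cluster point with $0\notin\partial f(\bar x)$. As $\partial f$ is upper semicontinuous with compact convex values, there are $\rho,c>0$ with $\operatorname{dist}(0,\partial_{3\rho}f(\bar x))\ge c$. Choose $k_0$ such that

$$2r_{k_0}\le\rho,\qquad\|\hat x^{k_0}-\bar x\|\le\rho,\qquad\sum_{k\ge k_0}r_k\|G^k\|<c\rho.$$

Suppose $\hat x^{k_0},\dots,\hat x^K$ lie within $2\rho$ of $\bar x$. Then (4) gives $\|G^k\|\ge c$ for these indices, so $\sum_{k=k_0}^Kr_k<\rho$. It follows that $\hat x^{K+1}$ also lies within $2\rho$ of $\bar x$. By induction $\sum_{k\ge k_0}r_k\le\rho$, contradicting (10). □

### 5.2 Convex functions

For convex functions we recover the convergence of the centers in [9], and this conclusion does not depend on chance. The proof follows the quasi-Fejér argument for subgradient methods, see [1].

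**Theorem 8.** *In the setting of Theorem 7, let all $f_i$ be convex. For every outcome of the draws, $\liminf_kf(\hat x^k)=\inf f$, and $(\hat x^k)$ converges to a minimizer if $f$ has one. In any case $f(\hat x^k)\to\inf f$ almost surely.*

*Proof.* As $\theta_k\le\frac13$, every oracle reaches cycle $2$ in every phase. So each gradient in use in phase $k\ge1$ was evaluated in phase $k-1$ or $k$, at a point within $2r_{k-1}$ of $\hat x^k$. The subgradient inequality and Lipschitz continuity give, for all $y$ and $t$,

$$\langle\tilde g(t),\hat x^k-y\rangle\ge f(\hat x^k)-f(y)-4Lr_{k-1}.\tag{11}$$

Moreover,

$$\|\hat x^{k+1}-y\|^2\le\|\hat x^k-y\|^2+r_k^2+2r_k\int_0^1\langle d,\hat x^k-y\rangle\,dt.\tag{12}$$

If $f(y)\le f(\hat x^k)$, then (11) and Observation 4 bound the integrand by $4Lr_{k-1}/u_k$. Hence

$$\|\hat x^{k+1}-y\|^2\le\|\hat x^k-y\|^2+r_k^2+8Lr_{k-1}r_k/u_k,\tag{13}$$

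and the added terms are summable.

Suppose that $f(\hat x^k)\ge f(y)+2c$ for some $y$, some $c>0$ and all large $k$. By (13) there is a $D>0$ with $\|\hat x^k-y\|\le D$ for all $k$. For large $k$, (11) gives $\langle\tilde g(t),\hat x^k-y\rangle\ge c$. The convex cone

$$\{d:\langle d,\hat x^k-y\rangle\le-(c/L)\|d\|\}$$

then contains all $-\tilde g(t)$, and by Observation 4 all $d(t)$. Lemma 5 with $e=-(\hat x^k-y)/D$ yields $L\int_0^1\|d\|\,dt\ge c/D-\varepsilon_k$. Thus (12) implies

$$\|\hat x^{k+1}-y\|^2\le\|\hat x^k-y\|^2+r_k^2-\frac{2c}{L^2}\,r_k\Big(\frac cD-\varepsilon_k\Big).$$

Summing over $k$ contradicts $\sum_kr_k=\infty$. Hence $\liminf_kf(\hat x^k)=\inf f$.

If $f$ has a minimizer, (13) shows that the centers are bounded. Some cluster point $x^*$ is then a minimizer. By (13) with $y=x^*$, the sequence $\|\hat x^k-x^*\|$ converges, and its limit must be zero. The last claim follows from Theorem 7. □

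## 6 The running time

From now on all $\tau_i$ are finite. As usual in oracle complexity, we neglect the arithmetic of the supervisor.

### 6.1 An upper bound

**Theorem 9.** *Let Assumptions 1 and 2 hold, let $\Delta,\delta,\varepsilon>0$, and suppose $f(\hat x^0)-\inf f\le\Delta$. Use the constant parameters $r_k=\delta/2$, $u_k=\varepsilon$, $\theta_k=1$, $T_k=T$ and $\sigma_k=\sigma\le\min\{\delta/2,\Delta/L\}$. Let $\bar x$ be drawn uniformly from $\hat x^0,\dots,\hat x^{K-1}$. Then $\bar x$ is available by time $\tau_{\max}+KT$, and*

$$\mathbb E\operatorname{dist}(0,\partial_\delta f(\bar x))\le\frac{4\Delta}{K\delta}+\frac\varepsilon4+\frac{28\alpha}{\sqrt T}.$$

*In particular, the left-hand side is at most $\varepsilon$ for*

$$K=\Big\lceil\frac{8\Delta}{\delta\varepsilon}\Big\rceil,\qquad T=\Big(\frac{112\,\alpha}\varepsilon\Big)^2.$$

*Proof.* The clock is never stopped, so each phase takes time $T$. We have $\varepsilon_k\le\varepsilon/4+28\alpha/\sqrt T$, and $f^\sigma(\hat x^0)-f^\sigma(\hat x^K)\le\Delta+L\sigma\le2\Delta$. Sum Lemma 6 over $k<K$, divide by $K$ and use (4). □

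The tuned value of $T$ requires an estimate of the single number $\alpha$. The individual $L_i$ and $\tau_i$ are not inputs, and $\sigma$ can be arbitrarily small.

**Remark 10.** One parameter choice gives both convergence and nearly the same exponents. With $\kappa=k+3$, take

$$r_k=\sigma_k=\kappa^{-3/4},\qquad u_k=\kappa^{-1/4}/\ln^2\kappa,\qquad\theta_k=u_k^2/3,\qquad T_k=\kappa^{1/2}\ln^5\kappa.$$

These parameters are admissible. Since $\theta_kT_k\to\infty$, the clock stops in only finitely many phases. If $f$ is bounded below, the first display in the proof of Theorem 7 gives $\sum_kr_k\mathbb E\|G^k\|<\infty$. A random center from phases $K,\dots,2K-1$ is therefore $(2K^{-3/4},O(K^{-1/4}))$-stationary in expectation. It is available after time $O(K^{3/2}\ln^5K)$. Here the constants depend on the problem.

### 6.2 A lower bound

We now consider arbitrary randomized methods that start at $0$. They may know all constants, receive function values as well as subgradients, and run many evaluations of the same function in parallel. Every evaluation of $f_i$ takes exactly time $\tau_i$. The oracle returns the gradient where it exists and the shortest Clarke subgradient elsewhere.

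**Theorem 11.** *Let $L_i,\tau_i,\Delta,\delta,\varepsilon>0$ satisfy*

$$81\,\delta\varepsilon\le\Delta\le\frac{\delta\alpha^2}{65\,\varepsilon\,\tau_{\max}}.\tag{14}$$

*For all $M,\rho>0$ there is a dimension $n$ with the following property. Consider a method on $\mathbb R^n$ that starts at most $M$ evaluations and returns a point $\bar x$ by time*

$$\frac{\Delta\alpha^2}{2\cdot10^6\,\delta\varepsilon^3},$$

*where $\bar x$ and all evaluation points have norm at most $\rho$. Then there are $L_i$-Lipschitz functions $f_i$ with $f(0)-\inf f\le\Delta$ such that $\operatorname{dist}(0,\partial_\delta f(\bar x))>2\varepsilon$ with probability at least $\frac34$.*

Condition (14) holds for all sufficiently small $\varepsilon$. Under it, the time in Theorem 9 is $O(\Delta\alpha^2/(\delta\varepsilon^3))$. The method of Theorem 9 satisfies the restrictions with $M$ and $\rho$ independent of $n$, so the two bounds match.

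*Proof.* Put $S:=(\alpha/(102\varepsilon))^2$ and $K:=\lfloor\Delta/(81\delta\varepsilon)\rfloor$. We build $K$ stages, each of which takes time $S$ to uncover. By (14), $1\le K\le2S/\tau_{\max}$, and the time limit is less than $KS$. Let $N_i$ be the power of two with

$$2S/\tau_i\le N_i<4S/\tau_i.$$

Then $N_i\ge K$. Put $N:=\max_iN_i$ and $\eta:=1/(4K(N+1))$.

*Step 1: Hiding one coordinate.* A vector $z\in\mathbb R^D$, $D:=K(N+1)$, has coordinates $z_{k,1},\dots,z_{k,N},a_k$ for each stage $k=1,\dots,K$. For oracle $i$, split $\{1,\dots,N\}$ into $N_i$ consecutive blocks of equal size and put

$$y_{ikj}:=\frac{N_i}{\sqrt N}\sum_{c\in\text{block }j}z_{k,c}\quad(j\le N_i),\qquad y_{ik,N_i+1}:=a_k.$$

Define

$$q_{ik}:=\max_{1\le l\le N_i+1}\ \min_{l\le j\le N_i+1}\big(y_{ikj}+(j-2l)\eta\big).$$

Let $\omega_k\in\mathbb R^D$ have the entries $z_{k,c}=1/\sqrt N$ and $a_k=1$ in stage $k$, and zeros elsewhere. Then $\|\omega_k\|=\sqrt2$. We need three properties.

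(a) The function $q_{ik}$ is $\sqrt{N_i}$-Lipschitz, and $q_{ik}-a_k$ is constant along $\omega_k$. Indeed, each $y_{ikj}$ is a linear form of norm at most $\sqrt{N_i}$ with value $1$ at $\omega_k$.

(b) We have $|q_{ik}-a_k|\le(N+1)\eta=1/(4K)$. Take $l=N_i+1$ for the lower bound and $j=N_i+1$ for the upper bound.

(c) If $|y_{ikj}|<\eta/2$ for all $j\ge\nu$, where $\nu\le N_i+1$, then $l$ and $j$ can be restricted to values at most $\nu$. For $l\le\nu$, each term with $j>\nu$ exceeds the term with $j=\nu$. For $l>\nu$, the minimum is at most $y_{ikl}-l\eta$. This is less than $y_{ik\nu}-\nu\eta$, the value for $l=\nu$.

*Step 2: Linking the stages.* Put $a_0:=3$. Let $\chi$ be $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Let $\psi$ be $-1$ on $(-\infty,1]$ and $4$ on $[2,\infty)$. Interpolate both linearly, and define

$$\lambda_k:=\chi(a_{k-1})\prod_{l=k}^K\big(1-\chi(a_l)\big),\qquad b_{ik}:=a_k+\lambda_k(q_{ik}-a_k),$$

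$$\Phi_i(z):=\sum_{k=1}^K\min\{b_{ik},\psi(a_{k-1})\}.$$

The $\lambda_k$ are non-negative and their sum telescopes to at most $1$. Each is $2$-Lipschitz in every $a_l$, hence $2\sqrt K$-Lipschitz in $z$. By (a) and (b),

$$|\Phi_i(z)-\Phi_i(z')|\le6\sum_k|a_k-a_k'|+\Big(2\sqrt{N_i}+K\cdot\frac{2\sqrt K}{4K}\Big)\|z-z'\|\le9\sqrt{N_i}\,\|z-z'\|.$$

Also $\Phi_i\le4K$ and $\Phi_i(0)\ge-K$. For an $n\times D$ matrix $U$ with orthonormal columns, put

$$f_i(x):=-\frac{2\delta L_i}{9\sqrt{N_i}}\ \Phi_i\Big(\frac{U^Tx}{2\delta}\Big).$$

Then $f_i$ is $L_i$-Lipschitz. The number $B:=\sum_iL_i/\sqrt{N_i}$ satisfies $51\varepsilon<B\le102\varepsilon/\sqrt2$. Hence

$$f(0)-\inf f\le\tfrac{10}9K\delta B\le81K\delta\varepsilon\le\Delta.$$

*Step 3: Points with $a_K<3$ are not stationary.* Let $z=U^Tx/(2\delta)$ have $a_K<3$, and let $k\ge1$ be the first index with $a_k<3$. On the open ball of radius $\frac34$ around $z$ we have $\psi(a_{k-1})=4$ and $b_{ik}<4$. There the $k$-th term of $\Phi_i$ equals $b_{ik}$.

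Move by $h\omega_k$, $h>0$, within this ball. Then $a_k$ grows by $h$, no value of $\psi$ decreases, and all differences $q_{il}-a_l$ stay fixed. Each $\lambda_l$ changes by at most $2h$. By (b), $\Phi_i$ grows by at least $h-K\cdot2h/(4K)=h/2$.

Thus every gradient of $f$ at distance less than $\frac32\delta$ from $x$ has inner product at least $B/(18\sqrt2)>2\varepsilon$ with the unit vector $-U\omega_k/\sqrt2$. This bound passes to limits and convex combinations. Hence $\operatorname{dist}(0,\partial_\delta f(x))>2\varepsilon$.

*Step 4: What an answer reveals.* Assign the *release time* $(k-1+c/N)S$ to $z_{k,c}$ and $kS$ to $a_k$. Use the same times for the corresponding columns of $U$. For $s<KS$, let $\Omega_s$ be the open set of all $z$ whose coordinates with release time greater than $s$ have absolute value less than $\eta':=\eta/(2\sqrt N)$. We claim that on $\Omega_s$ the function $\Phi_i$ depends only on coordinates released by time $s+\tau_i$.

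Let $(k-1)S\le s<kS$. On $\Omega_s$ we have $\chi(a_l)=0$ for $l\ge k$. So the terms of $\Phi_i$ with index greater than $k$ equal $-1$, and those with index less than $k$ involve only stages before $k$. The $k$-th term equals $\min\{q_{ik},\psi(a_{k-1})\}$. For $a_{k-1}\ge1$ this holds because $\lambda_k=1$, and otherwise both expressions equal $-1$.

Let $\nu$ be the smallest index with $(k-1+(\nu-1)/N_i)S\ge s$. Then $\nu\le N_i+1$, and $|y_{ikj}|<\eta/2$ on $\Omega_s$ for all $j\ge\nu$. By (c), $q_{ik}$ depends only on $y_{ik1},\dots,y_{ik\nu}$. Their coordinates are released by time $s+2S/N_i\le s+\tau_i$. This proves the claim.

*Step 5: A random rotation.* Draw $U$ uniformly, independently of the method. Consider a modified run, in which an evaluation of $f_i$ started at time $s$ is answered for the function obtained by setting all coordinates released after $s+\tau_i$ to zero.

Fix a column $v$ of $U$. In the modified run, the points produced before its release time depend only on the random bits of the method and on columns released earlier. Given these, $v$ is uniform on the unit sphere of a subspace of dimension at least $n-D$. For each such point $x$, Markov's inequality gives

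$$\Pr\big(|\langle v,x\rangle|\ge2\delta\eta'\big)\le\frac{\rho^2}{4\delta^2\eta'^2(n-D)}.$$

There are $D$ columns and at most $M+1$ points. For large $n$, with probability at least $\frac34$, every point $x$ produced at a time $s$ therefore satisfies $U^Tx/(2\delta)\in\Omega_s$.

On this event, Step 4 shows that each modified function agrees with $f_i$ near the evaluation point. So the modified run is the true run. The output is produced before time $KS$, hence it has $|a_K|<\eta'$, and Step 3 applies. By averaging over $U$, some fixed $U$ gives the same conclusion with probability at least $\frac34$. □

## 7 Summary and future research

Asynchronous convergence without Lipschitz constants, delay bounds or common evaluation points does not require convexity. Sampling a common path gives stationarity of the sum itself, and one proximal term per oracle absorbs the error caused by that oracle's delay. For convex summands the centers still converge to a minimizer if there is one. In the range (14), and for the class of methods in Theorem 11, the optimal dimension-free running time is

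$$\Theta\Big(\frac{\Delta}{\delta\varepsilon^3}\Big(\sum_{i=1}^mL_i\sqrt{\tau_i}\Big)^2\Big).$$

Several questions remain. The optimal bound needs a tuned phase length, which one would like to learn during the run. The bound depends on the largest response time of each oracle and may be pessimistic when long delays are rare. Finally, the method ignores function values. On convex problems a cutting plane model is likely to be faster in practice, and we have not compared the two approaches numerically.

## References

[1] Ya. I. Alber, A. N. Iusem, and M. V. Solodov. "On the projected subgradient method for nonsmooth convex optimization in a Hilbert space". In: *Mathematical Programming* 81 (1998), pp. 23–35.

[2] J. V. Burke, A. S. Lewis, and M. L. Overton. "A robust gradient sampling algorithm for nonsmooth, nonconvex optimization". In: *SIAM Journal on Optimization* 15 (2005), pp. 751–779.

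[3] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. "Lower bounds for finding stationary points I". In: *Mathematical Programming* 184 (2020), pp. 71–120.

[4] D. Cederberg, X. Wu, S. Boyd, and M. Johansson. "An asynchronous bundle method for distributed learning problems". In: *ICLR* (2025).

[5] F. H. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, 1983.

[6] A. Cutkosky, H. Mehta, and F. Orabona. "Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion". In: *ICML* (2023).

[7] D. Davis, D. Drusvyatskiy, Y. T. Lee, S. Padmanabhan, and G. Ye. "A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions". In: *NeurIPS* (2022).

[8] G. Emiel and C. Sagastizábal. "Incremental-like bundle methods with application to energy planning". In: *Computational Optimization and Applications* 46 (2010), pp. 305–332.

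[9] F. Fischer. "An asynchronous proximal bundle method". In: *Mathematical Programming* 209 (2025), pp. 825–857. Theorem numbers refer to the preprint of March 3, 2022.

[10] A. A. Goldstein. "Optimization of Lipschitz continuous functions". In: *Mathematical Programming* 13 (1977), pp. 14–22.

[11] W. Hare and C. Sagastizábal. "A redistributed proximal bundle method for nonconvex optimization". In: *SIAM Journal on Optimization* 20 (2010), pp. 2442–2473.

[12] F. Iutzeler, J. Malick, and W. de Oliveira. "Asynchronous level bundle methods". In: *Mathematical Programming* 184 (2020), pp. 319–348.

[13] M. I. Jordan, G. Kornowski, T. Lin, O. Shamir, and M. Zampetakis. "Deterministic nonsmooth nonconvex optimization". In: *COLT* (2023).

[14] K. C. Kiwiel. "Convergence of the gradient sampling algorithm for nonsmooth nonconvex optimization". In: *SIAM Journal on Optimization* 18 (2007), pp. 379–388.

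[15] G. Kornowski and O. Shamir. "Oracle complexity in nonsmooth nonconvex optimization". In: *Journal of Machine Learning Research* 23 (2022).

[16] G. Lan. "Gradient sliding for composite optimization". In: *Mathematical Programming* 159 (2016), pp. 201–235.

[17] A. Maranjyan and P. Richtárik. "Ringleader ASGD: The first asynchronous SGD with optimal time complexity under data heterogeneity". arXiv:2509.22860 (2025).

[18] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[19] N. T. Nguyen and A. Gasnikov. "Sliding methods for Hölder-smooth convex–concave minimax optimization with bilinear coupling". arXiv:2608.03846 (2026).

[20] A. Tyurin and P. Richtárik. "Optimal time complexities of parallel stochastic optimization methods under a fixed computation model". arXiv:2305.12387 (2023).

[21] Y. Wu, Y. Ouyang, Z. Zhang, and Q. Luo. "Universal and parameter-free gradient sliding for composite optimization". arXiv:2603.23492 (2026).

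[22] J. Zhang, H. Lin, S. Jegelka, S. Sra, and A. Jadbabaie. "Complexity of finding stationary points of nonconvex nonsmooth functions". In: *ICML* (2020).
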